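# The Exact Tolerance of Retrospective Inference to Coefficient Errors in Linear Gaussian Rehearsal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that tries to avoid an undesired future must interpret new observations through an imperfect model. For linear Gaussian rehearsal models, Tao *et al.* [2025] gave a sufficient spectral-norm condition on the coefficient error under which one observation still improves the inferred mean and variance of an outcome. We replace it with the exact radius, for any number of observations and outcomes, assuming that the noise law is known and nondegenerate and that the observations change the inferred mean. The radius follows from a complete description of the posteriors attainable within the error ball. For a fixed number of outcomes, it can be tested in polynomial time. For one outcome, a closed formula determines it within a factor of five on every instance, provided that the noise is isotropic or the error is weighted by the noise. In contrast, the test is coNP-hard when errors are confined to the edges of a given graph. Finally, for one outcome, a fixed set of altered variables and a known error bound, we give a sequential rule whose true success probability is never below that of the single decision from which it starts.

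## 1 Introduction

"All models are wrong, but some are useful," runs a familiar maxim of statistics [Box and Draper, 1987]. A decision maker needs to know how wrong a model can be and remain useful. This question is central to *avoiding undesired future* (AUF), where an agent rehearses actions in a structural model before taking them [Zhou, 2022; Qin *et al.*, 2023].

Consider a grower who measures soil moisture before deciding how much to irrigate. The reading carries information about conditions that cannot be seen, and thus about the harvest. If the model relating these quantities is inaccurate, however, updating on the reading may be worse than ignoring it. Tao *et al.* [2025] call this update *retrospective inference* and use it to make sequential decisions. Their main theorem shows that it remains beneficial when the coefficient error is small. The theorem does not say whether its radius is near the true one, and its conclusion concerns two moments rather than the probability of success.

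In this paper, we determine the true radius for linear Gaussian models with known nondegenerate noise, whenever the observations change the inferred mean. Our contributions are the following.

- We describe the attainable posterior means and covariances jointly. This yields a necessary and sufficient condition on the radius, decidable in polynomial time for any fixed number of outcomes (Theorem 1).
- For one outcome, we give an explicit number $R$ such that the exact radius in the noise-weighted norm lies between $R/5$ and $R$ (Theorem 2).
- We show that restricting the errors to a given acyclic graph makes the exact test coNP-hard (Theorem 3).
- For one outcome and a fixed set of altered variables, we turn a known error bound into a guarantee on the success probability of sequential decisions (Theorem 4).

On the example of Tao *et al.* [2025], the certified radius rises from $0.005$ to $0.135$, and no radius above $0.184$ is valid. On a family with two variables, the improvement factor is unbounded.

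## 2 Background

In this section, we fix the model and define the radius. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix.

### 2.1 Linear Rehearsal Models

The $d$ variables are divided into altered variables $A$, observed variables $O$ and hidden variables $H$. The outcomes $Y\subseteq H$ are $p$ of the hidden variables. Write $F=H\cup O$, $n=|F|$ and $Z=O\cup A$. The vector $z=(o,a)$ collects the observed and the altered values.

Let $\bar\Lambda$ and $\bar\Lambda'$ be the true and the known coefficient matrices after the alterations. An alteration replaces an equation by a constant, so the rows of both matrices indexed by $A$ vanish. Let $B$ and $B'$ consist of the rows of $I-\bar\Lambda$ and $I-\bar\Lambda'$ indexed by $F$. The true model is

$$Bv=\epsilon,\qquad v_A=a,\qquad \epsilon\sim\mathcal N(\eta,\Omega),\qquad B=B'-\Delta, \tag{1}$$

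where $\Delta\in\mathbb R^{n\times d}$ and $\|\Delta\|=\|\bar\Lambda-\bar\Lambda'\|$. The known model is the case $\Delta=0$. Set subscripts select columns of $B$, $B'$ and $\Delta$, and rows of other arrays.

We assume $\Omega\succ0$, with extreme eigenvalues $\omega_{\min}$ and $\omega_{\max}$, and put $W=\Omega^{-1/2}$. An error $\Delta$ is *well posed* if $B_F$ is invertible. The known model is assumed to be well posed.

### 2.2 The Tolerance Radius

Three Gaussian laws of $Y$ are compared. The known model gives $\mathcal N(m_0,\Sigma_0)$ without the observations and $\mathcal N(m',\Sigma')$ with them. The true model gives $\mathcal N(m,\Sigma)$ with them. The observations are *helpful at $\Delta$* if

$$\|m-m'\|<\|m-m_0\|\qquad\text{and}\qquad\|\Sigma-\Sigma'\|_{\rm F}<\|\Sigma-\Sigma_0\|_{\rm F}, \tag{2}$$

where $\|\cdot\|_{\rm F}$ is the Frobenius norm. Whenever we discuss (2), we assume $m'\ne m_0$, since otherwise its first inequality is impossible. Then $Y$ and $O$ are correlated in the known model, so $\Sigma_0-\Sigma'$ is nonzero and positive semidefinite. The *tolerance radius* is

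$$r^*=\inf\{\|\Delta\|:\ \Delta\text{ is well posed and (2) fails}\}.$$

We define $r^*_\Omega$ in the same way with $\|W\Delta\|$ in place of $\|\Delta\|$. Clearly

$$\sqrt{\omega_{\min}}\;r^*_\Omega\le r^*\le\sqrt{\omega_{\max}}\;r^*_\Omega. \tag{3}$$

These radii concern the whole norm ball. The ball permits new edges, feedback, and diagonal entries, which rescale an equation.

Let $s$ be the smallest singular value of $I-\bar\Lambda'$. For one observation and one outcome, Theorem 2 of Tao *et al.* [2025] provides the sufficient radius

$$\min\Big\{\rho_0s,\ \frac{s^6}{\sum_{i=0}^5b_is^i},\ \frac{s^7}{\sum_{i=0}^6c_is^i}\Big\},\qquad0<\rho_0<1, \tag{4}$$

where $b_i,c_i$ depend on $\rho_0$, on $z$ and on the known model.

## 3 The Proposed Approach

In this section, we express retrospective inference as least squares, attach error margins to it, and use the margins to revise decisions.

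### 3.1 Retrospective Inference as Least Squares

Given $v_Z=z$, the density of $v_H$ is proportional to $\exp(-\|W(Bv-\eta)\|^2/2)$. Its mean therefore solves

$$B_H^\top\Omega^{-1}(Bv-\eta)=0,\qquad v_Z=z, \tag{5}$$

and its covariance is $(B_H^\top\Omega^{-1}B_H)^{-1}$. These formulas extend $m$ and $\Sigma$ smoothly to every *regular* $\Delta$, meaning that $B_H$ has full column rank. We use this extension throughout.

Let $s_H$ be the smallest singular value of $B'_H$. Every $\Delta$ with $\|\Delta\|<s_H$ is regular. Moreover $s_H\ge s$, because $B'_H$ is a set of columns of $I-\bar\Lambda'$ with zero rows removed.

### 3.2 Error Margins

For $p=1$, write $\sigma_0^2,\sigma'^2,\sigma^2$ for the three variances. Let $\hat v\in\mathbb R^d$ solve (5) for the known model, let $S=(B_H'^\top\Omega^{-1}B'_H)^{-1}$, and let $e_Y$ be the coordinate vector of $Y$. Define

$$\bar s=\sigma_{\min}(WB'_H),\qquad\lambda=\frac{\|Se_Y\|}{\sigma'},\qquad\nu=\|\hat v\|,\qquad\chi=\|W(B'\hat v-\eta)\|.$$

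Since $\|S\|=\bar s^{-2}$, we have $\sigma'\le\lambda\le1/\bar s$. The number $\chi$ is the Mahalanobis distance of $o$ from its mean in the known model.

For $0\le\delta<\bar s$, put $\rho=\delta/\bar s$ and

$$D=\max\big\{1-\rho,\ \sqrt{1-\rho^2}-\lambda\delta\big\},\qquad\Gamma=\frac{\nu\delta}{D}+\frac{\chi(\lambda\delta+\rho^2/2)}{D^2}. \tag{6}$$

**Lemma 1.** *If $p=1$ and $\|W\Delta\|\le\delta<\bar s$, then $D\le\sigma/\sigma'\le1/D$ and $|m-m'|\le\sigma'\Gamma$.*

### 3.3 Guarded Multi-Stage Rehearsal

Let $Y$ be a scalar outcome, revealed after $M$ stages, and let $\mathcal S$ be a measurable desired region. Fix the altered set $A$ and a partition $A^{(1)},\dots,A^{(M)}$ of it. A *plan* is a member of a finite feasible subset of $\mathbb R^A$.

The agent starts from a single decision, which is a plan $a_0$ that may depend on the first observation. At stage $j$, it observes $O^{(j)}$ and chooses a plan $a_j$ as a function of the observations so far. This plan must agree with $a_{j-1}$ on the earlier stages, and its entries in $A^{(j)}$ are executed. The true model is assumed to respect time: in the solution of (1), $O^{(j)}$ does not depend on the values assigned to $A^{(j)},\dots,A^{(M)}$.

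Let $\Phi'_j(a)$ be the probability of $\mathcal S$ in the known model under plan $a$, given all observations through stage $j$. Evaluate (6) for the same plan and observations, and set

$$\operatorname{err}_j(a)=\frac{\Gamma}{\sqrt{2\pi}}+\frac12\ln\frac1D.$$

Define the *certified gain* by $G_j(a_{j-1})=0$ and, for the other available plans,

$$G_j(a)=\Phi'_j(a)-\Phi'_j(a_{j-1})-\operatorname{err}_j(a)-\operatorname{err}_j(a_{j-1}).$$

*Guarded rehearsal* chooses $a_j$ to maximize $G_j$.

## 4 Theoretical Analysis

In this section, we characterize the radius, estimate it explicitly, and relate the margins to success probabilities. All proofs are in the appendix.

**Exactness Analysis.** Let $J\in\mathbb R^{|H|\times p}$ have the coordinate vectors of the outcomes as its columns. Consider unknowns $V,T\in\mathbb R^{d\times(p+1)}$ and $U,P\in\mathbb R^{n\times(p+1)}$, subject to

$$
\begin{gathered}
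V_Z=[z,0],\qquad P=B'V-\Omega U-[\eta,0],\qquad T_H=B_H'^\top U-[0,J],\\
P^\top P\preceq\delta^2V^\top V,\qquad T^\top T\preceq\delta^2U^\top U,\qquad U^\top P=T^\top V.
\end{gathered}\tag{7}
$$

In each bracket, the first block is a single column.

**Theorem 1.** *Let $\Omega\succ0$ and $m'\ne m_0$, with any number of observations and outcomes.*

*(a) For $0\le\delta<s_H$, the posterior moments $[m,\Sigma]$ attained by errors with $\|\Delta\|\le\delta$ are exactly the values of $V_Y$ over the solutions of (7).*

*(b) We have $0<r^*<s_H$. For $0\le\delta<s_H$, the inequality $\delta<r^*$ holds if and only if $[m,\Sigma]=V_Y$ satisfies (2) for every solution of (7). Every ball of radius greater than $r^*$ contains a well-posed error that strictly reverses an inequality in (2).*

*(c) For rational data and rational $\delta$, whether $\delta<r^*$ can be decided in time $d^{O(p^2)}$ times a polynomial in the input length.*

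*(d) For $p=1$, put $\sigma_*^2=(\sigma_0^2+\sigma'^2)/2$. The smallest norm $r_{\rm var}$ of a regular error that violates the variance inequality in (2) is given by*

$$r_{\rm var}^2=\max_{\tau\ge0}\ \lambda_{\min}\Big(\tau B_H'^\top(\tau I+\Omega)^{-1}B'_H-\tau\sigma_*^{-2}e_Ye_Y^\top\Big).$$

By part (b), every radius that is valid on the whole ball, including (4), is at most $r^*$. The number of quadratic constraints in (7) depends only on $p$, so additional observations and hidden variables have polynomial cost. Bisection then computes $r^*$ to any precision. The algorithm behind (c) is symbolic, and we do not claim that it is fast in practice. The next result is the one intended for computation.

**Explicit Radius.** For $p=1$, put $c=\sigma'/\sigma_*\in(0,1)$ and $\gamma=|m'-m_0|/(2\sigma')$. These numbers measure how much the observations change the variance and the mean.

**Theorem 2.** *Let $p=1$, $\Omega\succ0$ and $m'\ne m_0$. Define*

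$$R=\min\left\{\bar s\sqrt{1-c^2},\quad\frac{1-c}{\lambda},\quad\frac{2\gamma}{\nu},\quad\frac{\gamma}{\chi\lambda},\quad\bar s\sqrt{\frac{3\gamma}{\chi}}\right\},$$

*where the third term is omitted if $\nu=0$. Then*

$$R/5\le r^*_\Omega\le R.$$

*In particular, $\sqrt\omega R/5\le r^*\le\sqrt\omega R$ when $\Omega=\omega I$.*

The factor five holds on each instance, regardless of dimension and conditioning. For general noise, (3) converts the result to the unweighted norm at an additional factor $\sqrt{\omega_{\max}/\omega_{\min}}$. The following consequence has a form that can be compared with (4).

**Corollary 1.** *In Theorem 2, suppose there is one observed variable, whose correlation with $Y$ in the known model is $\kappa$. Then*

$$r^*\ge\frac{s_H}{5}\sqrt{\frac{\omega_{\min}}{\omega_{\max}}}\ \min\Big\{\frac{\kappa^2}{4},\ \frac{|m'-m_0|}{\nu}\Big\}.$$

Only the first power of a singular value appears, and this singular value is at least $s$.

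**Hardness Analysis.** If the graph is trusted, one might seek an exact test over the errors supported on its edges.

**Theorem 3.** *Given a directed acyclic graph and a rational known model supported on it, it is coNP-hard to decide whether (2) holds for every $\Delta$ supported on the graph with $\|\Delta\|\le1$. This is true already for $\Omega=I$, $\eta=0$, one observation and one outcome.*

Thus Theorem 1(c) has no counterpart for graph-restricted errors unless $\mathrm P=\mathrm{NP}$. Our sufficient conditions remain valid for those errors.

**Effectiveness Analysis.** We now pass from moments to the AUF objective.

**Theorem 4.** *In the setting of Section 3.3, suppose that the true model is well posed and $\|W\Delta\|\le\delta$, where $\delta$ is less than the value of $\bar s$ at the first stage. Every rule for choosing $a_1,\dots,a_M$ satisfies*

$$\mathbb P_{\rm sequential}(Y\in\mathcal S)-\mathbb P_{a_0}(Y\in\mathcal S)\ \ge\ \sum_{j=1}^M\mathbb E\,G_j(a_j),$$

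*with probabilities and expectations taken in the true model. Guarded rehearsal is therefore never worse than the single decision $a_0$. It is strictly better if some certified gain is positive with positive probability.*

Margins are charged only when the plan changes. The admissible error does not shrink as further observations arrive.

## 5 Worked Examples

In this section, we evaluate the bounds on two models with $\eta=0$ and $\Omega=I$. By Lemma 1, a radius $\delta$ is valid whenever $D>c$ and $\Gamma<\gamma$.

**The Example of Tao et al.** Their Eq. (13) describes the model

$$v_1=1,\quad v_2=0.1v_1+\epsilon_2,\quad v_3=-0.002v_1+0.1v_2+\epsilon_3,\quad v_4=v_2+0.001v_3+\epsilon_4,$$

with observation $v_2=1$ and outcome $v_4$. They report the radius $0.005$. Here $\hat v=(1,1,0.098,1.000098)$, and

$$\chi=0.9,\quad\nu<1.735,\quad\bar s>0.999,\quad1\le\lambda<1.001,\quad\gamma>0.45,\quad0.816<c<0.817.$$

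At $\delta=0.135$, we obtain $D>0.8648$ and $\Gamma<0.445$. Together with the second term of $R$, this gives

$$0.135\le r^*<0.184.$$

**An Unbounded Improvement.** Let $O=\epsilon_O$ and $Y=LO+\epsilon_Y$, with $L\ge4$ and $o\ne0$. The matrix $I-\bar\Lambda'$ has determinant one and norm at least $L$, so $s\le1/L$. Hence (4) is below $1/L$, whatever its constants are.

On the other hand, $\bar s=\lambda=1$, $\chi=|o|$, $\nu=|o|\sqrt{1+L^2}$, $\gamma=L|o|/2$ and $c\le1/3$. At $\delta=1/4$, we have $D\ge3/4$ and

$$\Gamma\le|o|\big(\tfrac13\sqrt{1+L^2}+\tfrac12\big)<\gamma.$$

Thus $r^*\ge1/4$ for all $L\ge4$, while (4) tends to zero as the observation becomes more informative.

## 6 Related Work

Rehearsal was proposed by Zhou [2022] and given a structural formulation by Qin *et al.* [2023]. The closest work is Tao *et al.* [2025], from which we take the comparison (2) and the spectral-norm error model. Later studies replace the graph by an order [Tao *et al.*, 2026] or remove parametric assumptions [Du *et al.*, 2026]. We know of no earlier determination of the radius for (2). Ito and Wasa [2026] bound the effect of model mismatch on a maximum a posteriori estimate through the least posterior curvature, which corresponds to $\bar s^2$ here. Their linear bound is tight for a given budget on the perturbation of the gradient. Our budget is on the coefficients, and we also treat the posterior covariance.

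The sensitivity of least squares has a long history, including finite perturbation bounds [Wedin, 1973], optimal backward errors [Waldén *et al.*, 1995], and first-order condition numbers for linear functions of the solution [Arioli *et al.*, 2007]. The first-order part of $\Gamma$ is a quantity of the last kind. Several of our tools are also classical. Lemma 1 uses the projection argument of Frisch and Waugh [1933]. Two-sided interpolation by a matrix of small norm was used for backward errors by Kahan *et al.* [1982], and the S-lemma for uncertain least squares by El Ghaoui and Lebret [1997]. Encoding a maximum cut in structured uncertainty follows Poljak and Rohn [1993].

Theorem 4 combines Lemma 1 with two known ideas. Replanning in a correct model improves on an open-loop plan [Bertsekas, 2005], and an agent with an uncertain model can leave a baseline safely when the gain is certified [Petrik *et al.*, 2016].

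## 7 Conclusion

We determined how much coefficient error retrospective inference tolerates in linear Gaussian models with known nondegenerate noise. The exact radius is tractable for a fixed number of outcomes. For one outcome, it is explicit within a factor of five in the noise-weighted norm, and the same estimates certify the success probability of sequential decisions. We leave open a closed formula with an absolute factor for anisotropic noise in the unweighted norm.

## Appendix

### A Proof of Theorem 1

We use three published results.

- **Norm-preserving completion** [Parrott, 1978]. If the first block row and the first block column of a $2\times2$ block matrix both have norm at most $\delta$, the remaining block can be chosen so that the whole matrix has norm at most $\delta$. For real data the block can be chosen real, by taking real parts.
- **The S-lemma** of Yakubovich [Pólik and Terlaky, 2007]. Let $q_0,q_1$ be real quadratic forms, with $q_1$ positive somewhere. Then $q_0\ge0$ on $\{q_1\ge0\}$ if and only if $q_0-\tau q_1\ge0$ everywhere for some $\tau\ge0$.
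- **Few quadratic equations** [Grigoriev and Pasechnik, 2005, Theorem 1.2 and Corollary 1.6]. Whether $k$ integer polynomials of degree at most two in $N\ge2$ variables have a common real zero can be decided with $N^{O(k)}$ arithmetic operations. The bit sizes involved are at most $N^{O(k)}$ times that of the input.

**Lemma 2.** *There is a matrix $\Delta$ with $\|\Delta\|\le\delta$, $\Delta V=P$ and $\Delta^\top U=T$ if and only if the second line of (7) holds.*

*Proof.* Necessity is immediate. Conversely, the two inequalities show that $Vx\mapsto Px$ and $Ux\mapsto Tx$ are well-defined linear maps of norm at most $\delta$. Decompose $\mathbb R^d$ into the range of $V$ and its orthogonal complement, and decompose $\mathbb R^n$ likewise using $U$. The first map prescribes the first block column of $\Delta$, and the transpose of the second prescribes its first block row. They agree on the common block because $U^\top P=T^\top V$. Parrott's theorem completes the matrix. ∎

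**Lemma 3.** *Let $0\ne f\in\mathbb R^H$. Among regular errors for which $f^\top v_H$ has posterior variance at least one, there is a smallest norm $r(f)$. It satisfies*

$$r(f)^2=\max_{\tau\ge0}\lambda_{\min}\big(\tau B_H'^\top(\tau I+\Omega)^{-1}B'_H-\tau ff^\top\big)<s_H^2.$$

*Proof.* Define, by minimizing over a nonempty compact set,

$$r=\min\{\|B'_Hx-y\|:\ \|x\|=1,\ \|Wy\|\le|f^\top x|\}.$$

The form $(f^\top x)^2-\|Wy\|^2$ is positive at $(f,0)$. By homogeneity and the S-lemma, a real number $t$ satisfies $t\le r^2$ if and only if there is $\tau\ge0$ such that

$$\|B'_Hx-y\|^2+\tau\|Wy\|^2-\tau(f^\top x)^2\ge t\|x\|^2\quad\text{for all }x,y.$$

The minimum over $y$ of the first two terms is $\tau x^\top B_H'^\top(\tau I+\Omega)^{-1}B'_Hx$. Hence $r^2$ equals the stated maximum, which is attained. Since $\tau(\tau I+\Omega)^{-1}\prec I$, we have $r<s_H$.

For regular $\Delta$, the posterior variance of $f^\top v_H$ is

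$$\max_{\|x\|=1}\frac{(f^\top x)^2}{\|WB_Hx\|^2}.$$

If this is at least one, a maximizer $x$ and $y=B_Hx$ are feasible above, so $\|\Delta\|\ge\|\Delta_Hx\|\ge r$. Conversely, take an optimal pair $(x,y)$ and set $\Delta_H=(B'_Hx-y)x^\top$ and $\Delta_Z=0$. This error has norm $r<s_H$, so it is regular. It gives $B_Hx=y$, and hence variance at least one. ∎

**Proof of (a).** For regular $\Delta$, consider the equations

$$V_Z=[z,0],\qquad BV-\Omega U=[\eta,0],\qquad B_H^\top U=[0,J]. \tag{8}$$

Eliminating $U$ shows that they have a unique solution. The first column of $V$ solves (5), and the remaining columns of $V_H$ form $(B_H^\top\Omega^{-1}B_H)^{-1}J$. Thus $V_Y=[m,\Sigma]$.

If $\|\Delta\|\le\delta$, this solution, together with $P=\Delta V$ and $T=\Delta^\top U$, satisfies (7). Conversely, a solution of (7) yields by Lemma 2 an error of norm at most $\delta$ for which (8) holds. That error is regular because $\delta<s_H$.

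**Proof of (b).** Put $m_*=(m_0+m')/2$, $\Sigma_*=(\Sigma_0+\Sigma')/2$ and $G=\Sigma_0-\Sigma'$. After squaring, (2) becomes

$$\langle m-m_*,\,m_0-m'\rangle<0,\qquad\langle\Sigma-\Sigma_*,\,G\rangle<0. \tag{9}$$

Here $\langle\Sigma_*,G\rangle>0$. Choose $w\ne0$ with $ww^\top\preceq G$, and apply Lemma 3 to $f=Jw/\sqrt{\langle\Sigma_*,G\rangle}$. It gives an error of norm below $s_H$ with

$$\langle\Sigma,G\rangle\ge w^\top\Sigma w\ge\langle\Sigma_*,G\rangle.$$

By continuity and compactness, there is therefore a regular error $\Delta^\dagger$ of least norm that violates (9). Its norm $r^\dagger$ is below $s_H$, and it is positive because $\Delta=0$ satisfies (9). Well-posed errors are regular, so $r^\dagger\le r^*$.

We next show that there are errors arbitrarily near $\Delta^\dagger$ that strictly reverse an inequality in (9). If the second inequality fails at $\Delta^\dagger$, replace $B$ by $(1-t)B$ for small $t>0$. This multiplies $\Sigma$ by $(1-t)^{-2}$ and makes the reversal strict.

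If the first inequality fails, put $f=J(m_0-m')\ne0$. It suffices to show that $f^\top v_H$, with $v$ given by (5), has nonzero gradient in $\Delta$. Let

$$u=\Omega^{-1}(Bv-\eta),\qquad\ell=(B_H^\top\Omega^{-1}B_H)^{-1}f,$$

and extend $\ell$ by zeros to $\tilde\ell\in\mathbb R^d$. Differentiating (5) gives the gradient

$$u\tilde\ell^\top+\Omega^{-1}B_H\ell\,v^\top.$$

Suppose that it vanishes. Multiplying on the left by $(B_H\ell)^\top$ and using $B_H^\top u=0$ gives $v=0$, and then $u=0$. Hence $z=0$ and $\eta=0$. This forces $m'=m_0=0$, which is excluded.

Strict reversal is an open condition. Well-posed errors are dense, since $\det B_F$ is a nonzero polynomial in $\Delta$. There are thus well-posed errors with a strict reversal arbitrarily near $\Delta^\dagger$. It follows that $r^*=r^\dagger$, and (a) gives the stated equivalence.

**Proof of (c).** First test whether $B_H'^\top B'_H-\delta^2I\succ0$. If not, then $\delta\ge s_H>r^*$. Otherwise, by (b), we must decide whether (7) has a solution violating one of the two affine inequalities (9). We treat them separately. Their coefficients are rational and computable in polynomial time.

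Write each constraint $X\succeq0$ as $X=L^\top L$ with a new unknown $L\in\mathbb R^{(p+1)\times(p+1)}$. Express the violation by equating the relevant left side of (9) to the square of a new variable. Replace all linear equations by the single equation that the sum of their squared residuals is zero. After denominators are cleared, we have $O(p^2)$ integer quadratic equations in $O(dp)$ unknowns. The theorem of Grigoriev and Pasechnik applies.

**Proof of (d).** The variance inequality fails exactly when $\sigma\ge\sigma_*$. Apply Lemma 3 with $f=e_Y/\sigma_*$. ∎

### B Proof of Lemma 1

In this appendix and the next, replace $(B',\Delta,\eta,\Omega)$ by $(WB',W\Delta,W\eta,I)$. This preserves all three laws of $Y$. Appendix A used no special form of $B'$, so it also applies to the new data.

Define

$$x_0=Se_Y/\sigma',\qquad k=B'_Hx_0,\qquad e=\eta-B'\hat v.$$

Then $\|x_0\|=\lambda$, $(x_0)_Y=\sigma'$, $\|k\|=1$ and $\|e\|=\chi$. The vector $e$ is orthogonal to the range of $B'_H$, and

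$$k^\top B'_Hx=x_Y/\sigma'\quad\text{for every }x\in\mathbb R^H. \tag{10}$$

Let $\mathcal K=\{x\in\mathbb R^H:x_Y=0\}$. Let $\Pi_0$ be the orthogonal projector onto $B_H\mathcal K$, and put $\Pi=I-\Pi_0$. Write $v_H=\hat v_H+tx_0+x$ with $x\in\mathcal K$, so that $v_Y=m'+t\sigma'$. Then

$$Bv-\eta=tf+B_Hx-w,\qquad f=k-\Delta_Hx_0,\quad w=e+\Delta\hat v.$$

Integrating out $x$ leaves a density of $t$ proportional to $\exp(-\|t\Pi f-\Pi w\|^2/2)$. Hence

$$\frac{\sigma'}{\sigma}=\|\Pi f\|=\min_{x_Y=\sigma'}\|B_Hx\|,\qquad\frac{m-m'}{\sigma'}=\frac{\langle\Pi f,w\rangle}{\|\Pi f\|^2}. \tag{11}$$

For $x\ne0$, we have $\|B_Hx-B'_Hx\|\le\rho\|B'_Hx\|$. The angle between $B_Hx$ and $B'_Hx$ therefore has sine at most $\rho$. Every unit vector of $B_H\mathcal K$ is thus within distance $\rho$ of $B'_H\mathcal K$, and so

$$\|\Pi_0u\|\le\rho\|u\|\quad\text{whenever }u\perp B'_H\mathcal K. \tag{12}$$

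By (10), this applies to the span of $k$ and $e$.

It follows that $\|\Pi f\|\ge\|\Pi k\|-\lambda\delta\ge\sqrt{1-\rho^2}-\lambda\delta$. The minimum in (11) also gives $\|\Pi f\|\ge1-\rho$, since $x_Y=\sigma'$ implies $\|B'_Hx\|\ge1$. In the other direction, $\lambda\delta\le\rho$ gives $D\le1-\lambda\delta$, so $\|\Pi f\|\le1+\lambda\delta\le1/D$. This proves the variance bounds.

If $\chi>0$, put $\hat e=e/\chi$. The vectors $k$ and $\hat e$ are orthonormal, so (12) yields

$$|k^\top\Pi\hat e|=\tfrac14\big|\|\Pi_0(k+\hat e)\|^2-\|\Pi_0(k-\hat e)\|^2\big|\le\rho^2/2.$$

Thus $|\langle\Pi f,e\rangle|\le\chi(\rho^2/2+\lambda\delta)$, which also holds if $\chi=0$. Finally, $|\langle\Pi f,\Delta\hat v\rangle|\le\|\Pi f\|\nu\delta$. Substitution into (11) proves the mean bound. ∎

### C Proofs of Theorem 2 and Corollary 1

We retain the normalization and the vectors $x_0,k,e,\hat e$ of Appendix B. Note that $m'\ne m_0$ implies $\chi>0$. Put $\theta=\operatorname{sign}(m_0-m')$ and $t=(m-m')/\sigma'$. Condition (2) is equivalent to

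$$\sigma'/\sigma>c\qquad\text{and}\qquad\theta t<\gamma. \tag{13}$$

**The lower bound.** Let $\delta=R/5$. The function $x\mapsto1-\sqrt{1-x}$ is convex and vanishes at zero. Since $\rho^2\le(1-c^2)/25$, we get $1-\sqrt{1-\rho^2}\le(1-c)/25$. Hence

$$D\ge1-\tfrac1{25}(1-c)-\tfrac15(1-c)>c.$$

Also $D\ge1-\rho\ge4/5$, so the last three terms of $R$ give

$$\Gamma\le\frac54\cdot\frac{2\gamma}5+\frac{25}{16}\Big(\frac\gamma5+\frac{3\gamma}{50}\Big)=\frac{29}{32}\gamma.$$

Lemma 1 now yields (13) throughout the ball, so $r^*_\Omega\ge R/5$.

**The upper bound.** Fix $0<\delta<r^*_\Omega$. By Theorem 1, $\rho<1$ and every error with $\|\Delta\|\le\delta$ satisfies (13). We show that $\delta$ is below each term of $R$.

*First and second terms.* Given $x$ with $x_Y>0$, take $\Delta_Z=0$ and

$$\Delta_H=\delta\,\frac{B'_Hxx^\top}{\|B'_Hx\|\,\|x\|}.$$

Then $\|B_Hx\|=\|B'_Hx\|-\delta\|x\|$. By (11) and (13),

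$$c\,x_Y/\sigma'<\|B'_Hx\|-\delta\|x\|. \tag{14}$$

Taking $x=x_0$ gives $\delta<(1-c)/\lambda$.

Next, let $u$ be a unit left singular vector of $B'_H$ for the singular value $\bar s$, with $u^\top k\ge0$. Put $y=ck+\rho u$, and let $x$ solve $B'_Hx=y$. Then $x_Y/\sigma'=k^\top y>0$ and $\delta\|x\|\ge\rho u^\top y$. Inequality (14) gives $\|y\|^2<\|y\|$. Therefore $c^2+\rho^2\le\|y\|^2<1$, that is, $\delta<\bar s\sqrt{1-c^2}$.

*A formula for the mean.* Consider the errors

$$\Delta=(\alpha k+\beta\hat e)g^\top,\qquad\alpha^2+\beta^2=1,\qquad\|g\|\le\delta.$$

Put

$$\xi=B'_HSg_H,\qquad\xi_1=k^\top\xi=g_H^\top x_0,\qquad\zeta=\|\xi\|^2-\xi_1^2\ge0,\qquad b=g^\top\hat v.$$

Here $\|\xi\|^2=g_H^\top Sg_H\le\rho^2<1$.

Use the variable $y=B'_H(v_H-\hat v_H)$, which ranges over the range of $B'_H$. The residual $Bv-\eta$ equals $y-e-(\alpha k+\beta\hat e)\phi$, where $\phi=\xi^\top y+b$. At the least-squares solution, $t=k^\top y$, and the normal equations read

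$$y=\alpha\phi k+\psi\xi,\qquad\text{where }\psi=\alpha t-\beta\chi-\phi.$$

Taking inner products with $k$ and $\xi$ gives

$$t=\alpha\phi+\xi_1\psi,\qquad(1-\alpha\xi_1)\phi-\|\xi\|^2\psi=b,\qquad\beta^2\phi+(1-\alpha\xi_1)\psi=-\beta\chi.$$

The last two equations have determinant $(1-\alpha\xi_1)^2+\beta^2\|\xi\|^2>0$. Solving them, we obtain

$$t=\frac{(\alpha-\xi_1)b-\beta\chi(\xi_1+\alpha\zeta)}{1-2\alpha\xi_1+\xi_1^2+\beta^2\zeta}. \tag{15}$$

*Third term.* If $\nu>0$, take $\alpha=1$, $\beta=0$ and $g=\theta\delta\hat v/\nu$. Then $\theta t=\nu\delta/(1-\xi_1)\ge\nu\delta/2$. Hence $\delta<2\gamma/\nu$.

*Fourth term.* For any $g$ with $\|g\|\le\delta$, take $\alpha=\xi_1$ and choose the sign of $\beta$ so that $\theta t\ge0$. In (15), the term containing $b$ vanishes and a factor $1+\zeta$ cancels. Thus

$$\frac{\chi|\xi_1|}{\sqrt{1-\xi_1^2}}=\theta t<\gamma. \tag{16}$$

For $g_H=\delta x_0/\lambda$ and $g_Z=0$, we have $\xi_1=\lambda\delta$. Hence $\delta<\gamma/(\chi\lambda)$.

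*Fifth term.* Let $g_Z=0$, and let $g_H$ be a right singular vector of $B'_H$ for $\bar s$, of length $\delta$. Then $\xi_1^2+\zeta=\rho^2$. If $|\xi_1|>1/\sqrt2$, inequality (16) gives $\chi<\gamma$, and so $\chi\rho^2<3\gamma$.

Otherwise, take $\alpha=\pm1/\sqrt2$ and $\beta=-\theta\alpha$. For both choices, (13) and (15) give

$$\theta(\alpha-\xi_1)b+\chi(\alpha\xi_1+\zeta/2)<\gamma(1-2\alpha\xi_1+\xi_1^2+\zeta/2).$$

Both sides of this inequality are affine in $\alpha$, so it also holds at the intermediate value $\alpha=\xi_1$. Therefore

$$\chi\rho^2/2\le\chi(\xi_1^2+\zeta/2)<\gamma(1-\xi_1^2+\zeta/2)\le3\gamma/2.$$

In either case $\delta<\bar s\sqrt{3\gamma/\chi}$.

We have shown $\delta<R$. Letting $\delta$ increase to $r^*_\Omega$ proves the upper bound, and (3) gives the isotropic case. ∎

**Proof of Corollary 1.** With one observation, $\sigma'^2=(1-\kappa^2)\sigma_0^2$ and $|m'-m_0|=\chi|\kappa|\sigma_0$. Hence

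$$\sqrt{1-c^2}\ge1-c\ge\frac{1-c^2}{2}=\frac{\kappa^2}{2(2-\kappa^2)}\ge\frac{\kappa^2}4,\qquad\frac\gamma\chi\ge\frac{|\kappa|}2.$$

Since $\lambda\le1/\bar s$, every term of $R$ except the third is at least $\bar s\kappa^2/4$. Since $\sigma'\le1/\bar s$, the third is at least $\bar s|m'-m_0|/\nu$. Now apply Theorem 2, (3) and $\bar s\ge s_H/\sqrt{\omega_{\max}}$. ∎

### D Proof of Theorem 3

Given a simple graph on $N\ge2$ vertices and an integer $1\le K\le N^2$, it is NP-hard to decide whether the maximum cut size $C$ is at least $K$ [Garey *et al.*, 1976]. Let $Q$ be the signed incidence matrix, with one row per edge. Then $\|Q\|\le\|Q\|_{\rm F}\le N$. By convexity,

$$\max_{x\in[-1,1]^N}\|Qx\|=2\sqrt C.$$

Put $L=4N^2$, $L'=16N^3$, $\Theta=\lfloor2L\sqrt K\rfloor$ and $o=2\Theta/L'\in(0,1]$.

Introduce variables $A_i,X_i$ for each vertex, $X'_e$ for each edge, and two further variables $O,Y$. The directed edges are

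$$A_i\to X_i,\qquad X_i\to X'_e\ \ (i\in e),\qquad X'_e\to Y,\qquad O\to Y.$$

The known coefficients on these four groups are $0$, $LQ$, $0$ and $L'$, respectively. Every $A_i$ is altered to $1$, the other variables have independent standard normal noises, and $O=o$ is observed. Thus $m_0=0$, $m'=2\Theta$, $\sigma'^2=1$ and $\sigma_*^2=1+L'^2/2$.

An error supported on the graph consists of three blocks: $\operatorname{diag}(x)$, a matrix $E$ supported on the entries of $Q$, and a row $(y^\top,h)$. These blocks occupy disjoint rows and disjoint columns. Hence $\|\Delta\|\le1$ exactly when each block has norm at most one. For such an error,

$$m-m'=y^\top(LQ+E)x+ho,\qquad\sigma^2\le(LN+1)^2+2<\sigma_*^2.$$

So (2) fails exactly when $m-m'\le-\Theta$.

If $C\ge K$, let $x\in\{\pm1\}^N$ describe a maximum cut, and take $y=-Qx/\|Qx\|$, $E=0$ and $h=0$. Then $m-m'=-2L\sqrt C\le-\Theta$.

If $C\le K-1$, we use $2L(\sqrt K-\sqrt{K-1})\ge L/\sqrt K\ge4N$. Every admissible error then satisfies

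$$|m-m'|\le2L\sqrt{K-1}+\sqrt N+1<2L\sqrt K-1<\Theta.$$

Thus (2) holds for all admissible errors if and only if $C<K$. The construction takes polynomial time. ∎

### E Proof of Theorem 4

The derivative of a normal density with respect to its mean has $L^1$ norm $\sqrt{2/\pi}/\sigma$. Its derivative with respect to $\ln\sigma$ has $L^1$ norm $\mathbb E|X^2-1|=4/\sqrt{2\pi\mathrm e}<1$, where $X$ is standard normal. Changing first the scale and then the mean, we obtain

$$\operatorname{TV}\big(\mathcal N(m,\sigma^2),\mathcal N(m',\sigma'^2)\big)\le\frac12\Big|\ln\frac\sigma{\sigma'}\Big|+\frac{|m-m'|}{\sqrt{2\pi}\,\sigma'}. \tag{17}$$

New observations delete columns of $WB'_H$, so $\bar s$ cannot decrease. Lemma 1 therefore applies at every stage.

Couple all plans through the same noise by writing

$$v_F(a)=v^0-B_F^{-1}B_Aa,\qquad v^0=B_F^{-1}\epsilon.$$

Let $Y(a)$ be the outcome coordinate, and let $\mathcal F_j$ be generated by the observations through stage $j$. Because the true model respects time, the observation at stage $j$ differs from $v^0_{O^{(j)}}$ by a function of earlier observations. By induction, $\mathcal F_j$ is also generated by $v^0_{O^{(1)}},\dots,v^0_{O^{(j)}}$.

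For a fixed plan $a$, put $\Phi_j(a)=\mathbb P(Y(a)\in\mathcal S\mid\mathcal F_j)$. On the event that $a$ agrees with the alterations executed before stage $j$, the observations so far are the corresponding coordinates of $v_F(a)$. On this event, $\Phi_j(a)$ is the mass of $\mathcal S$ under the true posterior of Section 3.1. Lemma 1 and (17) then give

$$|\Phi_j(a)-\Phi'_j(a)|\le\operatorname{err}_j(a).$$

Both $a_j$ and $a_{j-1}$ are $\mathcal F_j$-measurable, take finitely many values, and agree with the alterations already executed. Consequently,

$$\mathbb P(Y(a_j)\in\mathcal S)-\mathbb P(Y(a_{j-1})\in\mathcal S)=\mathbb E\big[\Phi_j(a_j)-\Phi_j(a_{j-1})\big]\ge\mathbb E\,G_j(a_j).$$

When the two plans coincide, both integrands are zero. The plan finally executed is $a_M$, so summing over $j$ proves the inequality. Guarded rehearsal has $G_j(a_j)\ge G_j(a_{j-1})=0$ at every stage, which gives the remaining claims. ∎
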